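\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathfrak{A}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\AB}{[A\&B]}
\newcommand{\CDop}{[C\&D]}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rd}{\frac{\dd^+}{\dd t}}
\newcommand{\bbm}[1]{\left[\begin{matrix}#1\end{matrix}\right]}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}

\begin{frontmatter}
\title{An elementary construction of projected incrementally
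scattering passive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article we give an elementary proof of a theorem of Singh,
Fueyo and Weiss: an incrementally scattering passive system remains
well-posed and incrementally scattering passive when it is projected
on a closed and convex set $K$ with nonempty interior. We let the
original system run, and we reset its state to the nearest point of
$K$ whenever its distance from $K$ reaches $\e$. A ball inside $K$
limits the number of resets to $O(1/\e)$, and this forces the
trajectories to converge as $\e\to 0$. Then we compute the right
derivative of the limit. We need no theorem on sums of maximal
dissipative operators and no generation theorem for the constrained
system, and its Lax-Phillips structure holds by construction.
\end{abstract}
\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
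\section{Introduction}\label{sec1}

This paper concerns state constraints for nonlinear systems whose input
$u$, state $x$ and output $y$ take values in real Hilbert spaces $U$,
$X$ and $Y$. Such a system $\Sigma$ is {\it incrementally scattering
passive} if any two of its trajectories satisfy, for all $\tau\geq0$,
\begin{multline}\label{energy}
 \|x_1(\tau)-x_2(\tau)\|^2+\int_0^\tau\|y_1(t)-y_2(t)\|^2\dd t\\
 \leq\|x_1(0)-x_2(0)\|^2+\int_0^\tau\|u_1(t)-u_2(t)\|^2\dd t.
\end{multline}
For background we refer to \cite{SWT,SFW}. For smooth and compatible
data, $\Sigma$ is described by $\rd x\in\AB\sbm{x\\u}$ and
$y=\CDop\sbm{x\\u}$, where $\rd$ is the right derivative and the
operators $\AB$ and $\CDop$ are recalled in Section \ref{sec4}. To keep
the state in a closed and convex set $K$, one replaces each velocity
$v$ by its projection $\Pi_K(x,v)$ on the tangent cone of $K$ at $x$:
\begin{equation}\label{projected}
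 \rd x(t)\in\Pi_K\left(x(t),\AB\bbm{x(t)\\u(t)}\right),\qquad
 y(t)=\CDop\bbm{x(t)\\u(t)}.
\end{equation}
The main result of Singh, Fueyo and Weiss \cite[Theorem 6.1]{SFW} says
that if $K$ has nonempty interior, then \eqref{projected} defines a
well-posed and incrementally scattering passive system $\Sigma^K$.

{\bf Our aim} is to prove this theorem, in its full generality, by
simpler means. The proof in \cite{SFW} starts from the maximal
dissipative operator $\A$ that determines the Lax-Phillips semigroup of
$\Sigma$, and subtracts a normal cone from it. Rockafellar's sum
theorem \cite{Rocka} shows that the difference is maximal dissipative,
and the Crandall-Pazy theorems \cite{CranPazy} provide a new semigroup
and the regularity of its trajectories. It must then be shown that this
abstract semigroup comes from a causal system with inputs and outputs.
For that step, \cite{SFW} refers to a part of the proof of
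\cite[Theorem 6.3]{SWT}.

Our approach is to modify the trajectories instead of the operator. We
run $\Sigma$ until its state is at distance $\e$ from $K$, move the
state to the nearest point of $K$, and continue. Each reset decreases
the squared distance to a point deep inside $K$ by a multiple of $\e$,
so there are $O(1/\e)$ resets in a bounded time interval. If we compare
two such paths, with thresholds $\e$ and $\eta$, then each reset
increases their squared distance by at most $2\e\eta$. The total
increase is therefore $O(\e+\eta)$. This one estimate yields a limit
system, its well-posedness and its passivity. To verify
\eqref{projected}, we show that the jumps in a short time interval
average to a normal vector. Apart from basic Hilbert space facts, the
only result that we quote is the existence of $\A$ for the {\it given}
system. This is needed already to define $\AB$ and $\CDop$, and it
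plays no role in the construction of $\Sigma^K$ or in the proof of its
passivity.

The ingredients of our argument have a long history. Repeated
projection is the idea of Moreau's catching-up algorithm
\cite{Moreau77}; see \cite{CaoSaoud} for a recent finite dimensional
version. The alternation of two flows is the subject of the product
formulas in \cite{BrePazy,Kobayashi}, where the maximality of the sum
of the generators is a hypothesis. Replacing reflection by small jumps
is a familiar device for reflected diffusions. The use of an interior
ball to bound the total correction comes from the Skorokhod problem,
see Tanaka \cite{Tanaka} and C\'epa \cite{Cepa}. The estimates closest
to ours are in \cite[Proposition 11 and Lemma 13]{MRST}. The existence
theory in \cite{MRST} requires the domain of the operator to have
interior points, which is not the case for $\A$. In Step 3 of the proof
of Theorem \ref{velocity} we use the classical minimal norm argument,
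as in the proof of \cite[Th\'eor\`eme 3.1]{Brezis}. The use of the
Lax-Phillips semigroup is taken from \cite{SWT,SFW}. Our contribution
is to show that resets triggered by the distance from $K$ reduce the
theorem of \cite{SFW} to these elementary estimates.

The paper is arranged in four further sections. Section \ref{sec2}
fixes the terminology for contraction semigroups. In Section \ref{sec3}
we construct the projected semigroup and differentiate its
trajectories. Section \ref{sec4} recalls the class of systems under
study, and in Section \ref{sec5} we state and prove the main theorem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Contraction semigroups and dissipative operators}\label{sec2}

In this section $Z$ is a real Hilbert space and $\Cs\subset Z$ is
nonempty, closed and convex. A {\it contraction semigroup} on $\Cs$ is
a family $\T=(\T_t)_{t\geq0}$ of maps from $\Cs$ to $\Cs$ such that
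$\T_0=I$, $\T_{t+s}=\T_t\T_s$, each trajectory $t\mapsto\T_tz$ is
continuous, and $\|\T_tz_1-\T_tz_2\|\leq\|z_1-z_2\|$.

A set-valued operator $\A$ with domain $\Ds(\A)\subset Z$ is {\it
dissipative} if $\langle b_1-b_2,a_1-a_2\rangle\leq0$ whenever
$b_1\in\A a_1$ and $b_2\in\A a_2$. It is {\it maximal dissipative} if,
in addition, for any $p,w\in Z$,
\begin{equation}\label{maximal}
 \langle w-b,p-a\rangle\leq0\quad\forall\,a\in\Ds(\A),\ b\in\A a
 \qquad\Longrightarrow\qquad p\in\Ds(\A),\ \ w\in\A p.
\end{equation}
In this case $\A p$ is an intersection of half-spaces, hence convex.
The following result is due to K\=omura \cite{Komura} and to Crandall
and Pazy \cite{CranPazy}, see also
\cite[Th\'eor\`emes 3.1 and 4.1]{Brezis}.

\begin{theorem}\label{generator}
For every contraction semigroup $\T$ on $\Cs$ there is a unique maximal
dissipative operator $\A$ with the following properties. Its domain is
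dense in $\Cs$ and consists of those $z\in\Cs$ for which
$\A^0z=\lim_{t\to0^+}(\T_tz-z)/t$ exists. For $z\in\Ds(\A)$, the
function $t\mapsto\T_tz$ is Lipschitz continuous, takes values in
$\Ds(\A)$ and satisfies $\rd\T_tz\in\A\T_tz$ for all $t\geq0$.
\end{theorem}

We say that $\A$ {\it determines} $\T$. If $z\in\Ds(\A)$ and
$b\in\A a$, then dissipativity gives
$\rd\|\T_tz-a\|^2\leq2\langle b,\T_tz-a\rangle$. Integrating, we obtain
the familiar inequality of B\'enilan,
\begin{equation}\label{integral}
 \|\T_tz-a\|^2\leq\|z-a\|^2+2\int_0^t\langle b,\T_sz-a\rangle\dd s .
\end{equation}
By density it holds for all $z\in\Cs$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Projected semigroups on closed and convex sets}\label{sec3}

In this section $\T$ is a contraction semigroup on $\Cs$, and
$\Ks\subset\Cs$ is a closed and convex set with nonempty interior in
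$Z$. We fix $c\in\Ks$ and $r>0$ such that $\Ks$ contains the closed
ball with center $c$ and radius $2r$.

\subsection{Tangent and normal cones}

We write $P_\Ks z$ for the point of $\Ks$ nearest to $z$, and
$d(z)=\|z-P_\Ks z\|$. For $p\in\Ks$, the {\it tangent cone} $T_\Ks(p)$
is the closure of $\{\lambda(q-p)\ |\ q\in\Ks,\ \lambda>0\}$, and the
{\it normal cone} is
$$ N_\Ks(p)=\{n\in Z\ |\ \langle n,p-q\rangle\geq0\ \ \forall\,
   q\in\Ks\}.$$
The usual characterization of the nearest point says that
$z-P_\Ks z\in N_\Ks(P_\Ks z)$. We denote by $\Pi_\Ks(p,b)$ the point of
$T_\Ks(p)$ nearest to $b$, and we apply $\Pi_\Ks(p,\cdot)$ to sets
elementwise. It is well known that
\begin{equation}\label{least}
 \Pi_\Ks(p,b)\ \mbox{ is the element of least norm in }\ b-N_\Ks(p).
\end{equation}
Indeed, $\pi=\Pi_\Ks(p,b)$ satisfies $\langle b-\pi,w-\pi\rangle\leq0$
for all $w\in T_\Ks(p)$. Taking $w=\pi+q-p$ with $q\in\Ks$ gives
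$b-\pi\in N_\Ks(p)$. Taking $w=0$ gives $\|\pi\|^2\leq\langle
b,\pi\rangle\leq\langle b-n,\pi\rangle$, hence $\|\pi\|\leq\|b-n\|$,
for all $n\in N_\Ks(p)$.

\subsection{Construction of the semigroup by resets}

\begin{definition}\label{path}
Let $\e>0$ and let $p\in\Cs$ satisfy $d(p)<\e$. Put $t_0=0$ and
$p_0=p$. Given $t_i$ and $p_i$, let $t_{i+1}$ be the first time $t>t_i$
at which $d(\T_{t-t_i}p_i)=\e$, and put
$p_{i+1}=P_\Ks\T_{t_{i+1}-t_i}p_i$. If there is no such time, put
$t_{i+1}=\infty$ and stop. The {\em reset path} from $p$ with threshold
$\e$ is
$$ z_\e(t;p)=\T_{t-t_i}p_i\qquad\mbox{for }\ t_i\leq t<t_{i+1}.$$
\end{definition}

This path stays within distance $\e$ of $\Ks$, and wherever it is
defined,
\begin{equation}\label{restart}
 z_\e(t+s;p)=z_\e(t;z_\e(s;p)).
\end{equation}
At the reset time $t_i$ ($i\geq1$) it jumps from a point $p_i+n_i$ to
$p_i$, where $n_i\in N_\Ks(p_i)$ and $\|n_i\|=\e$. Expanding the
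square, we see that for any $q\in Z$,
\begin{equation}\label{jump}
 \|p_i-q\|^2\leq\|p_i+n_i-q\|^2-2\langle n_i,p_i-q\rangle.
\end{equation}
Moreover, $\langle n_i,p_i-q\rangle\geq\langle n_i,k-q\rangle$ for all
$k\in\Ks$. The choices $k=P_\Ks q$ and $k=q+rn_i/\e$ give
\begin{equation}\label{key}
 \langle n_i,p_i-q\rangle\ \geq\ \begin{cases}
 -\e\,d(q)&\mbox{for every }q\in Z,\\
 \ \ \e\,r&\mbox{if }\|q-c\|\leq r.\end{cases}
\end{equation}

\begin{theorem}\label{limit}
Every reset path is defined on $[0,\infty)$ and has finitely many
resets in each bounded interval. For $q\in\Ks$, the limit
$\T^\Ks_tq=\lim_{\e\to0}z_\e(t;q)$ exists, and $\T^\Ks$ is a
contraction semigroup on $\Ks$. Moreover, for $p$ as in Definition
\ref{path},
\begin{equation}\label{rate}
 \|z_\e(t;p)-\T^\Ks_tq\|^2\leq\|p-q\|^2+M\e,
\end{equation}
where $M$ is independent of $\e$ and uniform for $t,p,q$ in bounded
sets.
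\end{theorem}

{\it Proof:} First we count the resets. Let $m(t)$ be their number in
$(0,t]$, and choose $\delta>0$ such that $\|\T_tc-c\|\leq r$ for
$t\leq\delta$. For such $t$, the quantity $\|z_\e(t;p)-\T_tc\|^2$ does
not increase between resets. By \eqref{jump} and \eqref{key}, it drops
by at least $2r\e$ at each reset. Thus
$$ \|z_\e(t;p)-\T_tc\|^2+2r\e\,m(t)\leq\|p-c\|^2.$$
Hence the resets cannot accumulate in $[0,\delta]$, and
$\|z_\e(\delta;p)-c\|\leq\|p-c\|+r$. By \eqref{restart} we can repeat
this on successive intervals of length $\delta$. So the path is defined
for all times, and for every positive integer $k$,
$$ 2\e\,m(k\delta)\leq\frac1r\sum_{j=0}^{k-1}(\|p-c\|+jr)^2 .$$
In particular, $2\e\,m(t)\leq M$, with $M$ as in the statement.

Now we compare $z_\e(\cdot;p)$ with a second path $z_\eta(\cdot;q)$,
which has $\tilde m(t)$ resets in $(0,t]$. Between resets, their
squared distance does not increase. By \eqref{jump} and the first case
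of \eqref{key}, a reset of either path increases it by at most
$2\e\eta$. (Simultaneous resets are carried out one after the other.)
Therefore
\begin{equation}\label{cauchy}
\begin{aligned}
 \|z_\e(t;p)-z_\eta(t;q)\|^2
 &\leq\|p-q\|^2+2\e\eta\,\big(m(t)+\tilde m(t)\big)\\
 &\leq\|p-q\|^2+M(\e+\eta).
\end{aligned}
\end{equation}

Taking $p=q\in\Ks$, we see that $z_\e(\cdot;q)$ converges as $\e\to0$,
uniformly on bounded intervals. The limit lies in $\Ks$, and it is
continuous because the jumps of $z_\e$ have size $\e$. Letting
$\eta\to0$ in \eqref{cauchy} gives \eqref{rate}, and then letting
$\e\to0$ shows that $\T^\Ks_t$ is a contraction. Finally, by
\eqref{restart} and \eqref{rate},
$$ \|z_\e(t+s;q)-\T^\Ks_t\T^\Ks_sq\|^2\leq
   \|z_\e(s;q)-\T^\Ks_sq\|^2+M\e\ \to\ 0,$$
so that $\T^\Ks_{t+s}=\T^\Ks_t\T^\Ks_s$. $\quad\square$

\subsection{The projected differential inclusion}

\begin{theorem}\label{velocity}
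Let $\A$ be the operator that determines $\T$, and let
$z_0\in\Ds(\A)\cap\Ks$. Then $z(t)=\T^\Ks_tz_0$ is Lipschitz continuous
and right differentiable on $[0,\infty)$, and
$$ z(t)\in\Ds(\A)\cap\Ks,\qquad\rd z(t)\in\Pi_\Ks(z(t),\A z(t))
   \qquad\forall\,t\geq0.$$
\end{theorem}

{\it Proof:} Let $p\in\Ks$ and write $z_\e=z_\e(\cdot;p)$. We apply
\eqref{integral} between the resets and \eqref{jump} at the resets.
This shows that whenever $b\in\A a$,
\begin{equation}\label{master}
 \|z_\e(h)-a\|^2+2\sum_{i=1}^{m(h)}\langle n_i,p_i-a\rangle
 \leq\|p-a\|^2+2\int_0^h\langle b,z_\e(s)-a\rangle\dd s.
\end{equation}

{\it Step 1.} We show that if $p\in\Ds(\A)\cap\Ks$, then
\begin{equation}\label{speed}
 \|\T^\Ks_hp-p\|\leq h\|w\|\qquad\forall\,h\geq0,\ \ 
 w\in\A p-N_\Ks(p).
\end{equation}
Write $w=b-n$ with $b\in\A p$ and $n\in N_\Ks(p)$, and put
$f(h)=\|\T^\Ks_hp-p\|$. In \eqref{master} we take $a=p$, drop the
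nonnegative sum and let $\e\to0$. Since
$\langle n,\T^\Ks_sp-p\rangle\leq0$, we get
$$ f(h)^2\leq2\int_0^h\langle b-n,\T^\Ks_sp-p\rangle\dd s
   \leq2\|w\|\int_0^hf(s)\dd s.$$
Denote the last expression by $F(h)$. For any $\kappa>0$, the
derivative of $\sqrt{\kappa+F}$ is at most $\|w\|$. Hence
$f(h)\leq\sqrt\kappa+h\|w\|$, and \eqref{speed} follows.

Since $\|z(t+h)-z(t)\|\leq\|\T^\Ks_hz_0-z_0\|$, we conclude that $z$ is
Lipschitz continuous. From now on we fix $t\geq0$ and take $p=z(t)$.
The quotients $v_h=(\T^\Ks_hp-p)/h$ are then bounded, but we do not yet
know that $p\in\Ds(\A)$.

{\it Step 2.} We show that $p\in\Ds(\A)$ and that every weak limit
point of $v_h$, as $h\to0^+$, lies in $\A p-N_\Ks(p)$. For each
$h\in(0,1]$ we use the reset path from $p$ with threshold $\e=h^4$. By
\eqref{rate},
$$ z_\e(h)=p+hv_h+O(h^2),\qquad\sup_{s\leq h}\|z_\e(s)-p\|=O(h).$$
Substituting this into \eqref{master} and dividing by $2h$, we obtain
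for each fixed $a\in\Ds(\A)$ and $b\in\A a$ that
\begin{equation}\label{short}
 \langle v_h-b,p-a\rangle+\frac1h\sum_{i=1}^{m(h)}
 \langle n_i,p_i-a\rangle\leq O(h).
\end{equation}
By density, some $a\in\Ds(\A)$ satisfies $\|a-c\|\leq r$. For this $a$,
\eqref{short} and \eqref{key} show that $\e\,m(h)/h$ is bounded. Hence
the averaged jumps $\nu_h=\frac1h\sum_{i=1}^{m(h)}n_i$ are bounded.
Moreover, since $\|p_i-p\|=O(h)$ uniformly in $i$,
$$ \frac1h\sum_{i=1}^{m(h)}\langle n_i,p_i-q\rangle
   =\langle\nu_h,p-q\rangle+O(h)\qquad\forall\,q\in Z.$$
Every sequence of values $h\to0^+$ has a subsequence along which
$v_h\to v$ and $\nu_h\to\nu$ weakly. For $q\in\Ks$ the left side above
is nonnegative, so that $\nu\in N_\Ks(p)$. Taking $q=a$ and passing to
the limit in \eqref{short}, we get
$$ \langle v+\nu-b,p-a\rangle\leq0\qquad\forall\,a\in\Ds(\A),\ 
   b\in\A a.$$
By \eqref{maximal}, $p\in\Ds(\A)$ and $v+\nu\in\A p$.

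{\it Step 3.} Now \eqref{speed} applies at $p$, so that
$\|v_h\|\leq\|w\|$ for all $w$ in the convex set $W=\A p-N_\Ks(p)$.
Thus the weak limit $v\in W$ is the unique element of least norm in
$W$, and it does not depend on the subsequence. Since
$\|v_h\|\leq\|v\|$, the convergence is strong, that is, $\rd z(t)=v$.
Finally, $v$ also has the least norm in the subset $(v+\nu)-N_\Ks(p)$
of $W$. By \eqref{least}, $v=\Pi_\Ks(p,v+\nu)\in\Pi_\Ks(p,\A p)$.
$\quad\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Incrementally scattering passive systems and their local
representation}\label{sec4}

In this section we recall the setting of \cite[Section 5]{SFW}. Let
$\CC\subset X$ be closed and convex, and denote
$$ \Us=L^2([0,\infty);U),\quad\Ys=L^2((-\infty,0];Y),\quad
   Z=\Ys\times X\times\Us,\quad\Cs=\Ys\times\CC\times\Us.$$
Output functions are extended by zero outside their interval of
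definition. The left shift by $t$ is denoted by $\mathcal{S}_{-t}$ on
$L^2(\mathbb{R};Y)$ and by $\mathbf{S}_t^*$ on $\Us$.

\begin{definition}\label{system}
A {\em well-posed system} $\Sigma$ with state space $\CC$ is given by
continuous maps $\Sigma^{\rm st}_t:\CC\times\Us\to\CC$ and
$\Sigma^{\rm out}_t:\CC\times\Us\to L^2([0,t];Y)$, for $t\geq0$, which
depend on $u\in\Us$ only through $u|_{[0,t]}$ ({\em causality}), and
for which
\begin{equation}\label{LP}
 \T_t\bbm{y_0\\x_0\\u}=\bbm{\mathcal{S}_{-t}\big(y_0+
 \Sigma^{\rm out}_t(x_0,u)\big)\\ \Sigma^{\rm st}_t(x_0,u)\\
 \mathbf{S}_t^*u}
\end{equation}
is a strongly continuous semigroup on $\Cs$, the {\em Lax-Phillips
semigroup} of $\Sigma$.
\end{definition}

The state trajectory and the output function are given by
$x(t)=\Sigma^{\rm st}_t(x_0,u)$ and
$y|_{[0,t]}=\Sigma^{\rm out}_t(x_0,u)$. For any maps of the form
\eqref{LP}, the left side of \eqref{energy} minus its right side equals
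$\|\T_\tau z_1-\T_\tau z_2\|^2-\|z_1-z_2\|^2$, where $z_1,z_2\in\Cs$
contain the two initial states and inputs. Thus \eqref{energy} says
precisely that $\T_\tau$ is a contraction.

The next proposition defines $\AB$ and $\CDop$. It is due to Singh and
Weiss, see \cite[Section 5]{SFW} and the reference given there, and it
is also the starting point of \cite{SFW}. It does not involve the
constraint, and we include a proof only to be self-contained.

\begin{proposition}\label{local}
Let $\Sigma$ be incrementally scattering passive, and let $\A$
determine its Lax-Phillips semigroup. There are unique operators $\AB$
(set-valued in $X$) and $\CDop$ (single-valued in $Y$), with a common
domain $\Ds(\AB)\subset\CC\times U$, such that the following holds. A
point $(y_0,x,u)\in\Cs$ is in $\Ds(\A)$ if and only if $y_0$ and $u$
are of Sobolev class $\Hs^1$, $\sbm{x\\u(0)}\in\Ds(\AB)$ and
$y_0(0)=\CDop\sbm{x\\u(0)}$. In this case,
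$$ \A(y_0,x,u)=\{y_0'\}\times\AB\sbm{x\\u(0)}\times\{u'\}.$$
For each fixed $w\in U$, the operator $x\mapsto\AB\sbm{x\\w}$ is
dissipative.
\end{proposition}

{\it Proof:} Let $a=(y_0,x,u)\in\Ds(\A)$ and $b\in\A a$. Take
$e=(\phi,0,\psi)\in Z$, where $\phi$ and $\psi$ are smooth and have
compact support in the open half-lines. Put $e'=(\phi',0,\psi')$ and
$e_t=(\phi(\cdot+t),0,\psi(\cdot+t))$. For small $t>0$, causality and
\eqref{LP} give $\T_t(a\pm e)=\T_ta\pm e_t$ and
$\langle\T_ta,e\rangle=\langle a,e_{-t}\rangle$. Differentiating at
$t=0$, we get $\A^0a\pm e'\in\A(a\pm e)$ and
$\langle\A^0a,e\rangle=-\langle a,e'\rangle$. Since
$\langle e',e\rangle=0$, dissipativity gives
$\pm\langle\A^0a-b,e\rangle\leq0$. Hence
$\langle b,e\rangle=-\langle a,e'\rangle$. This means that $y_0$ and
$u$ are of class $\Hs^1$ and $b=(y_0',v,u')$ for some $v\in X$.

For any two pairs $(a_1,b_1)$ and $(a_2,b_2)$ of this form,
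\begin{multline*}
 2\langle b_1-b_2,a_1-a_2\rangle=2\langle v_1-v_2,x_1-x_2\rangle\\
 +\|y_{01}(0)-y_{02}(0)\|^2-\|u_1(0)-u_2(0)\|^2.
\end{multline*}
By \eqref{maximal}, whether such a pair lies in the graph of $\A$
therefore depends only on $(x,u(0),v,y_0(0))$. On this graph the above
expression is at most zero, so $(x,u(0))$ determines $y_0(0)$. We
define $\CDop\sbm{x\\u(0)}$ to be this value and $\AB\sbm{x\\u(0)}$ to
be the set of all the corresponding $v$. The last claim follows by
taking $u_1(0)=u_2(0)=w$. $\quad\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Well-posedness and passivity of the projected system}
\label{sec5}

We can now prove \cite[Theorem 6.1]{SFW}.

\begin{theorem}[Singh, Fueyo and Weiss]\label{main}
Let $\Sigma$ be an incrementally scattering passive system whose state
space is a closed and convex set $\CC\subset X$, with input space $U$
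and output space $Y$. Let $K\subset\CC$ be closed and convex, with
nonempty interior in $X$. Then there is a unique well-posed system
$\Sigma^K$, with state space $K$ and the same input and output spaces,
that has the following property.

Suppose that $u\in\Hs^1((0,\infty);U)$ and
$\sbm{x_0\\u(0)}\in\Ds(\AB)\cap(K\times U)$. Then the state trajectory
$x$ of $\Sigma^K$ is Lipschitz continuous and right differentiable,
$$ \sbm{x(t)\\u(t)}\in\Ds(\AB)\cap(K\times U)\qquad\forall\,t\geq0,$$
and $x$ and the output function $y$ satisfy \eqref{projected} for all
$t\geq0$.

This $x$ is the only Lipschitz continuous and right differentiable
solution of the inclusion in \eqref{projected} with $x(0)=x_0$.
Moreover, $\Sigma^K$ is incrementally scattering passive:
\eqref{energy} holds for all initial states in $K$ and all inputs in
$\Us$.
\end{theorem}

{\it Proof:} We apply Section \ref{sec3} to the Lax-Phillips semigroup
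of $\Sigma$ and to the set $\Ks=\Ys\times K\times\Us$, which has
nonempty interior in $Z$.

First we construct $\Sigma^K$. The distance from $\Ks$ depends only on
the middle component, and $P_\Ks$ changes only this component. Thus, to
obtain the reset path from $(y_0,x_0,u)\in\Ks$, we drive $\Sigma$ with
the input $u$, reset its state $x_\e$ at certain times and record its
output $y_\e$. At time $t$ this path equals
$$ \big(\mathcal{S}_{-t}(y_0+y_\e|_{[0,t]}),\ x_\e(t),\ 
   \mathbf{S}_t^*u\big),$$
where $x_\e$ and $y_\e$ do not depend on $y_0$. By Theorem \ref{limit},
$x_\e(t)$ and $y_\e|_{[0,t]}$ converge as $\e\to0$. We take their
limits as the state and output maps of $\Sigma^K$, so that the
contraction semigroup $\T^\Ks$ has the form \eqref{LP}. Its
contractivity is \eqref{energy}, which in turn implies that these maps
are continuous and causal. Hence $\Sigma^K$ is well-posed and
incrementally scattering passive.

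Next we verify \eqref{projected}. For $x_0$ and $u$ as in the
statement, put $y_0(s)=\exp(s)\,\CDop\sbm{x_0\\u(0)}$ for $s\leq0$. By
Proposition \ref{local}, $z_0=(y_0,x_0,u)\in\Ds(\A)\cap\Ks$, so Theorem
\ref{velocity} applies to $\T^\Ks_tz_0=(y_t,x(t),\mathbf{S}_t^*u)$. The
tangent cone of $\Ks$ at this point is $\Ys\times T_K(x(t))\times\Us$.
Reading off the middle component, we obtain the regularity of $x$, the
domain condition and the inclusion in \eqref{projected}. Since
$\T^\Ks_tz_0\in\Ds(\A)$, every $y_t$ is of class $\Hs^1$. Hence $y$ is
continuous and $y(t)=y_t(0)=\CDop\sbm{x(t)\\u(t)}$ for all $t\geq0$.

It remains to prove uniqueness. Let $x_1$ and $x_2$ solve the inclusion
for the same $x_0$ and $u$. By \eqref{least}, at each time
$\rd x_j=v_j-n_j$, with $v_j\in\AB\sbm{x_j\\u}$ and $n_j\in N_K(x_j)$.
By the last claim of Proposition \ref{local} and the definition of
$N_K$,
$$ \frac12\rd\|x_1-x_2\|^2=\langle v_1-v_2,x_1-x_2\rangle
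   -\langle n_1-n_2,x_1-x_2\rangle\leq0,$$
so that $x_1=x_2$. Finally, $\Ds(\A)\cap\Ks$ is dense in $\Ks$, because
$\Ds(\A)$ is dense in $\Cs$ and $\Ks$ is the closure of its interior.
By continuity, the solutions of \eqref{projected} therefore determine
$\Sigma^K$. $\quad\square$

\begin{remark}{\rm
The proof also provides an approximation of $\Sigma^K$. By
\eqref{rate}, for every $x_0\in K$ and $u\in\Us$, with no smoothness or
compatibility assumption,
$$ \|x_\e(\tau)-x(\tau)\|^2+\int_0^\tau\|y_\e(t)-y(t)\|^2\dd t
   \leq M\e.$$
For instance, let $\CC=X$ and let $K$ be given by one scalar constraint
$w_{\min}\leq\langle x,\varphi\rangle\leq w_{\max}$, where
$\|\varphi\|=1$ and $w_{\min}<w_{\max}$, as for the fault current
limiter in \cite[Section 8]{SFW}. Then a reset adds $\e\varphi$ to the
state when $\langle x,\varphi\rangle$ falls to $w_{\min}-\e$, and it
subtracts $\e\varphi$ when $\langle x,\varphi\rangle$ rises to
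$w_{\max}+\e$.}
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{Brezis} H.~Brezis, {\it Op\'erateurs Maximaux Monotones et
Semi-groupes de Contractions dans les Espaces de Hilbert},
North-Holland, Amsterdam, 1973.

\bibitem{BrePazy} H.~Brezis, A.~Pazy, Semigroups of nonlinear
contractions on convex sets, {\it J. Funct. Anal.} 6 (1970) 237--281.

\bibitem{CaoSaoud} T.H.~Cao, H.~Saoud, Convergence and stability of a
catching-up algorithm for differential inclusions with maximally
monotone operators, arXiv:2604.10774, 2026.

\bibitem{Cepa} E.~C\'epa, Probl\`eme de Skorohod multivoque, {\it Ann.
Probab.} 26 (1998) 500--532.

\bibitem{CranPazy} M.G.~Crandall, A.~Pazy, Semi-groups of nonlinear
contractions and dissipative sets, {\it J. Funct. Anal.} 3 (1969)
376--418.

\bibitem{Kobayashi} Y.~Kobayashi, Product formula for nonlinear
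semigroups in Hilbert spaces, {\it Proc. Japan Acad. Ser. A} 58 (1982)
425--428.

\bibitem{Komura} Y.~K\=omura, Differentiability of nonlinear
semigroups, {\it J. Math. Soc. Japan} 21 (1969) 375--402.

\bibitem{MRST} L.~Maticiuc, A.~R\u{a}\c{s}canu, L.~S{\l}omi\'nski,
M.~Topolewski, C\`adl\`ag Skorokhod problem driven by a maximal
monotone operator, arXiv:1306.1686, 2013.

\bibitem{Moreau77} J.J.~Moreau, Evolution problem associated with a
moving convex set in a Hilbert space, {\it J. Differential Equations}
26 (1977) 347--374.

\bibitem{Rocka} R.T.~Rockafellar, On the maximality of sums of
nonlinear monotone operators, {\it Trans. Amer. Math. Soc.} 149 (1970)
75--88.

\bibitem{SFW} S.~Singh, S.~Fueyo, G.~Weiss, Projected incrementally
scattering passive systems on closed convex sets, arXiv:2607.08301,
2026.

\bibitem{SWT} S.~Singh, G.~Weiss, M.~Tucsnak, A class of incrementally
scattering-passive nonlinear systems, {\it Automatica} 142 (2022)
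110369.

\bibitem{Tanaka} H.~Tanaka, Stochastic differential equations with
reflecting boundary condition in convex regions, {\it Hiroshima Math.
J.} 9 (1979) 163--177.

\end{thebibliography}

\end{document}
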